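# FINDING THE CLUSTERS OF A WELL-CLUSTERED GRAPH: HARDNESS AND APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph is well-clustered if its vertices can be partitioned into $k$ sets of high inner conductance. Recent algorithms for hierarchical clustering assume that such a partition exists, and we ask whether it can be found. It cannot, even approximately, and even when the promised clusters have constant inner conductance and polynomially small outer conductance. For every fixed $k\ge 210$, it is NP-hard to find a $k$-way partition of inner conductance $3/k$. For the corresponding decision problem, the order $1/k$ is the exact threshold. When $k$ is part of the input, it is NP-hard to reach inner conductance $1/\mathrm{polylog}(n)$, even on regular graphs, and $2^{-(\log n)^{1-\epsilon}}$ is out of reach unless NP has quasi-polynomial time algorithms. The hardness comes from having to cover every vertex. If the clusters need only be disjoint and the ratio between degrees is polynomial, a randomized polynomial-time algorithm approximates both conductances within $O(\log^{3/2}n)$, for every $k$ and with no gap assumption.

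## 1 INTRODUCTION

Clustering algorithms are often analyzed on inputs that really contain clusters. For graphs, the standard model is a *well-clustered* graph, whose vertices split into $k$ internally well-connected sets. The model underlies work on spectral clustering (Peng et al., 2017), on sublinear-time algorithms (Czumaj et al., 2015; Kapralov et al., 2025), and on hierarchical clustering (HC) under the cost of Dasgupta (2016).

The HC algorithms of Manghiuc & Sun (2021) and Laenen et al. (2023) begin by computing clusters, and their ratios contain large powers of $k$. Anonymous (2027) showed that this step can be skipped. If the graph has a $k$-way partition of inner conductance $\phi_{\rm in}$, then grouping the vertices by degree gives an $O(k/\phi_{\rm in})$-approximation. The partition appears only in the analysis, and the procedure given there to construct one is not efficient.

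This leaves open the most basic question about the model. *Given a well-clustered graph, can one find clusters nearly as good as the promised ones, or at least recognize that they exist?*

### 1.1 RELATED WORK

Oveis Gharan & Trevisan (2014) introduced the problem of finding $k$ clusters with high inner and low outer conductance, both for disjoint sets and for partitions, and left its approximability open. Their algorithm returns at most $k$ parts whose induced subgraphs have conductance $\Omega(\lambda_{k+1}^2/k^4)$. Sun et al. (2026) recently gave faster algorithms with stronger bounds, expressed through the $k$-way expansion constants. Oveis Gharan and Trevisan also showed that a factor $k$ cannot be removed from their *existence* theorem. That example does not limit an algorithm which is promised that a good partition exists.

Neighboring problems have polylogarithmic approximations. These include sparsest cut (Arora et al., 2009), decomposition into any number of expanders (Kannan et al., 2004), and partition into $(1-\epsilon)k$ sets of low outer conductance (Louis & Makarychev, 2014). The loss in the higher-order Cheeger inequality has also been reduced from $k^2$ to $\sqrt{\log k}$ (Li, 2026). One might therefore expect a polylogarithmic loss here.

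On the hardness side, uniform sparsest cut is NP-hard to approximate within any constant (OpenAI, 2026). It is also NP-complete to decide whether a graph has a bipartition in which every vertex keeps half of its neighbors (Bazgan et al., 2006). We know of no earlier hardness factor for our problem that grows with $k$.

### 1.2 OUR CONTRIBUTION

We decide, for both versions of the problem, whether a polylogarithmic approximation exists.

- **Partitions, fixed $k$.** A loss of order $k$ is unavoidable unless P = NP, and this is tight for the decision problem (Theorem 1).
- **Partitions, growing $k$.** No polylogarithmic approximation exists unless P = NP, even on regular graphs (Theorem 2).
- **Disjoint clusters.** On graphs with polynomial degree ratio, both conductances can be approximated within $O(\log^{3/2}n)$, with no loss in the number of clusters (Theorem 3).

The hardness proofs rest on one observation. In a partition of high inner conductance, each vertex must join a cluster that holds a noticeable share of its neighbors. If volumes fall steeply from one layer of the graph to the next, this requirement points in one direction, and the graph behaves like a circuit of votes.

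We close with a short consequence for HC: the guarantee of degree bucketing can be stated without the intractable parameter $\phi_{\rm in}$.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $G=(V,E,w)$ have $n$ vertices, all of positive degree. We write $w(S,T)$ for the weight between disjoint sets, $\partial(S)\triangleq w(S,V\setminus S)$, and $\mathrm{vol}(S)\triangleq\sum_{v\in S}\deg(v)$. The outer and inner conductance of a non-empty set are

$$\phi^{\rm out}(S)\triangleq\frac{\partial(S)}{\mathrm{vol}(S)},\qquad \phi^{\rm in}(S)\triangleq\min_{\emptyset\ne X\subsetneq S}\frac{w(X,S\setminus X)}{\min\{\mathrm{vol}(X),\mathrm{vol}(S\setminus X)\}}.$$

This is the inner conductance of Anonymous (2027) and Kapralov et al. (2025). Oveis Gharan & Trevisan (2014) instead use $\phi(G[S])$, in which $\mathrm{vol}$ is replaced by the volume $\mathrm{vol}_S$ in the induced subgraph. Both quantities are $0$ if $G[S]$ is disconnected and $\infty$ if $|S|=1$, and $\phi^{\rm in}(S)\le\phi(G[S])$ always holds.

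Let $\rho(k)$ be the minimum of $\max_i\phi^{\rm out}(A_i)$ over $k$ disjoint non-empty sets. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian.

**Lemma 1** (Lee et al., 2014)**.** *For an absolute constant $C$, we have $\lambda_k/2\le\rho(k)\le Ck^2\sqrt{\lambda_k}$.*

**Lemma 2** (Oveis Gharan & Trevisan, 2014, Theorem 1.7)**.** *If $\rho(k+1)>1.5\rho(k)$, then $V$ has a partition into $k$ sets $P$ with $\phi(G[P])\ge\rho(k+1)/(28k)$.*

### 2.2 LABEL COVER

An instance consists of a bipartite multigraph with sides $U,Z$ and no isolated vertices, alphabets $\Sigma,\Gamma$, and a possibly partial map $\pi_e:\Sigma\to\Gamma$ for each edge. Assignments $\tau:U\to\Sigma$ and $\sigma:Z\to\Gamma$ satisfy $e=uz$ if $\pi_e(\tau(u))=\sigma(z)$. The *value* is the largest fraction of edges that can be satisfied. The size $N_0$ of an instance includes its alphabets.

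**Lemma 3.** *(i) (Dinur & Steurer, 2014) For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N_0)^{-c}$.*

*(ii) (Arora et al., 1998; Raz, 1998) For every $t$, 3SAT on formulas of size $n_0$ reduces in time $n_0^{O(t)}$ to distinguishing value $1$ from value at most $2^{-\Omega(t)}$.*

The Projection Games Conjecture (Moshkovitz, 2015) implies that (i) holds with the bound $N_0^{-c}$ for some $c>0$.

## 3 HARDNESS FOR A FIXED NUMBER OF CLUSTERS

Our lower bounds hold under the following promise, which is much stronger than what is usually assumed.

**Assumption 1.** *The vertex set has a partition into $k$ sets $P$ with $\phi^{\rm in}(P)\ge1/70$ and $\phi^{\rm out}(P)\le n^{-1/6}$.*

**Theorem 1.** *Fix $k\ge210$. For simple unweighted graphs, it is NP-hard to distinguish between the following cases.*

- *Yes: $G$ satisfies Assumption 1.*
- *No: every partition of $V$ into at most $n^{1/3}$ sets contains a set $P$ with $\phi(G[P])<3/k$.*

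*If $3/k$ is replaced by $10^{-6}/k$, the problem is solvable in polynomial time.*

### 3.1 SIGNIFICANCE OF THEOREM 1

The Yes case uses the stronger notion of inner conductance and the No case the weaker one, so the theorem holds for either definition. The No case places no condition on outer conductance and permits far more than $k$ parts. It therefore also excludes bicriteria approximations.

The polynomial-time test inspects only $\lambda_k$ and $\lambda_{k+1}$. For recognizing graphs that satisfy Assumption 1, two eigenvalues are thus as good as any efficient algorithm, up to a constant factor, unless P = NP.

### 3.2 THE REDUCTION

A *voting network* with $k$ labels is an acyclic network with *terminals* $1,\dots,k$. Every other node has a non-empty list of *inputs*, possibly with repetitions, and is either a *choice node* or a *vote node*. Terminals have depth $0$, and any other node has depth one more than its deepest input. The size of the network is the number of nodes plus the total length of the input lists.

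A *$\delta$-labeling* gives every node a label in $[k]$ so that:

1. terminal $a$ has label $a$;
2. a choice node has the label of at least one of its inputs;
3. a vote node has the label of at least a $\delta$ fraction of its inputs.

The following lemma turns networks into graphs. It is proved in Appendix A.

**Lemma 4.** *Given a network with $k$ labels, size $N$ and depth $h$, and given $\delta\in(0,1)$, one can construct in time $(N/\delta)^{O(h)}$ a simple unweighted graph $G$ on $n\ge k^3$ vertices such that:*

1. *if the network has a $1/3$-labeling, then $G$ satisfies Assumption 1;*
2. *if $V$ has a partition into at most $n^{1/3}$ sets $P$ with $\phi(G[P])\ge\delta$, then the network has a $\delta$-labeling.*

Given a 3SAT formula, let $r=\lfloor k/2\rfloor$ and build the following network.

1. *Variables.* For each variable $x$ and each ordered pair of distinct labels $(a,b)$, create a choice node $x_{ab}$ whose inputs are the terminals $a$ and $b$.
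2. *Tests.* A *test* for the literal $x$ is a set of $r$ nodes $x_{ab}$ with the same $a$. A test for $\neg x$ is a set of $r$ nodes $x_{ab}$ with the same $b$.
3. *Clauses.* For each clause, and each way of choosing one test for each of its three literals, create a vote node with these $3r$ inputs.

The network has depth $2$, and its size is $2^{O(k)}$ times that of the formula.

### 3.3 PROOF OF THEOREM 1

*Proof of Theorem 1.* Suppose first that the formula is satisfiable. Give $x_{ab}$ the label $a$ if $x$ is true and the label $b$ otherwise. Every test for a true literal then carries a single label. So every vote node sees some label on a third of its inputs, and the network has a $1/3$-labeling.

Conversely, take a $(3/k)$-labeling. Call a test *rainbow* if its $r$ labels are distinct. We claim that, for each variable $x$, one of $x$ and $\neg x$ has a rainbow test.

Suppose that $x$ has none. Then, for each $a$, at most $r-1<(k-1)/2$ of the nodes $x_{ab}$ take their second index. Hence more than half of all the nodes $x_{ab}$ take their first index, and for some $b$ at least $r$ of them do. These form a rainbow test for $\neg x$.

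Set the variables so that every false literal has a rainbow test. If a clause were false, one of its vote nodes would see each label at most three times among $3r$ inputs. This is impossible because $1/r<3/k$. So the formula is satisfiable, and Lemma 4 with $\delta=3/k$ proves NP-hardness.

For the last statement, fix a rational $\epsilon_k>0$ with $Ck^2\sqrt{\epsilon_k}\le10^{-5}$. Accept if and only if $\lambda_k\le\epsilon_k$ and $\lambda_{k+1}\ge10^{-4}$. We may assume that $n$ is large in terms of $k$, since smaller instances can be solved exhaustively.

In the Yes case, Lemma 1 gives $\lambda_k\le2n^{-1/6}\le\epsilon_k$. Apply Cheeger's inequality inside each part, with the degrees of $G$ as vertex weights. It shows that every function with degree-weighted mean zero on each part has Rayleigh quotient at least $1/(2\cdot70^2)$. These functions form a space of codimension $k$, so $\lambda_{k+1}\ge10^{-4}$ and the test accepts.

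If the test accepts, Lemma 1 gives $\rho(k)\le10^{-5}$ and $\rho(k+1)\ge5\cdot10^{-5}$. Lemma 2 then gives a partition into $k\le n^{1/3}$ sets with $\phi(G[P])>10^{-6}/k$, so $G$ is not a No instance. □

## 4 HARDNESS FOR A GROWING NUMBER OF CLUSTERS

The network above has size exponential in $k$, so it cannot give a gap beyond $O(\log n)$. A deeper network gives much more.

**Theorem 2.** *Let $k$ be part of the input. Consider the problem of distinguishing simple unweighted graphs that satisfy Assumption 1 from those in which*

*(a) every partition into at most $n^{1/3}$ sets contains a set with $\phi(G[P])<\delta(n)$.*

*Consider also the problem, restricted to regular graphs, in which (a) is replaced by*

*(b) every partition into at most $k$ sets contains a set with $\phi^{\rm in}(P)<\delta(n)$.*

*The following hold for both problems.*

1. *For every $c>0$, the problem is NP-hard for $\delta(n)=(\log n)^{-c}$.*
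2. *For every $\epsilon\in(0,1)$, it is not in P for $\delta(n)=2^{-(\log n)^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*
3. *Under the Projection Games Conjecture, it is NP-hard for $\delta(n)=n^{-c}$ with some $c>0$.*

### 4.1 THE REDUCTION

In a regular graph, a node of the network is represented by many vertices, which may join different clusters. We therefore need a weaker notion of labeling. A *$\gamma$-list labeling* gives every node $v$ a non-empty set $\Lambda(v)$ of at most $1/\gamma$ labels, with $\Lambda(a)=\{a\}$ for terminals. Each label in the set of a choice node must lie in the set of some input. Each label in the set of a vote node must lie in the sets of at least a $\gamma$ fraction of its inputs.

The next lemma is proved in Appendix B.

**Lemma 5.** *In the setting of Lemma 4, one can construct in time $(N/\delta)^{O(h)}$ a simple unweighted regular graph $G$ such that:*

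1. *if the network has a $1/3$-labeling, then $G$ satisfies Assumption 1;*
2. *if $V$ has a partition into at most $k$ sets $P$ with $\phi^{\rm in}(P)\ge\delta$, then the network has a $(\delta/4)$-list labeling.*

Take a Label Cover instance and $\gamma\in(0,1/4)$. Replace each vertex by $r=\lfloor1/\gamma\rfloor+1$ copies, and each edge by the $r^2$ edges between the copies of its ends. The value is unchanged, since one can pick a random copy of each vertex. Now each $u\in U$ meets less than a $\gamma$ fraction of all edges, and each $z\in Z$ meets less than a $\gamma$ fraction of the edges at any given $u$.

Let $p$ be the least prime with $p\ge\max\{|Z|,|\Gamma|\}$, and view $Z$ and $\Gamma$ as subsets of $\mathbb F_p$. The labels are the elements of $U$ and the points $a=(a_1,a_2)\in\mathbb F_p^2$. We call the points *players*. The network has four layers.

1. *Slots.* For $z\in Z$ and $c,j\in\mathbb F_p$, the choice node $s(z,c,j)$ has as inputs the $p$ players on the line $a_2-za_1=c$. We write
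$$s_a(z,\sigma)\triangleq s(z,\ a_2-za_1,\ a_1+\sigma).$$
2. *Checks.* For each player $a$, each $u\in U$ and each $\tau\in\Sigma$, the vote node $g(a,u,\tau)$ has two inputs for each edge $e=uz$. They are the terminal $u$ and the slot $s_a(z,\pi_e(\tau))$. If $\pi_e(\tau)$ is undefined, both inputs are the terminal $u$.
3. *Selection.* The choice node $o(a,u)$ has the inputs $g(a,u,\tau)$ for $\tau\in\Sigma$.
4. *Final votes.* The vote node $f(a)$ has one input $o(a,u)$ for each edge $uz$.

Each player has to solve the instance using the slots that it wins. The shift by $a_1$ lets all players use the same solution without competing for a slot. Two players share a line for at most one $z$, so neither can pass its checks with the other's label.

### 4.2 PROOF OF THEOREM 2

**Lemma 6.** *If the instance has value $1$, the network has a $1/3$-labeling. If the network has a $\gamma$-list labeling, the instance has value at least $\gamma^5$.*

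*Proof.* Let $\tau,\sigma$ satisfy all edges. Label $s(z,c,j)$ by the player on its line with $a_1=j-\sigma(z)$. Then $s_a(z,\sigma(z))$ has label $a$ for all $a$ and $z$. Give the label $a$ to $g(a,u,\tau(u))$, $o(a,u)$ and $f(a)$, and give the label $u$ to every other node $g(a,u,\cdot)$. Every vote node agrees with at least half of its inputs, and every choice node agrees with one.

Conversely, let $\Lambda$ be a $\gamma$-list labeling, and put
$$L_a(z)\triangleq\{\sigma\in\Gamma: a\in\Lambda(s_a(z,\sigma))\}.$$
Each $z$ has $p^2$ slots, and $\sigma\mapsto s_a(z,\sigma)$ is injective. Thus $\sum_a|L_a(z)|\le p^2/\gamma$. We can therefore fix a player $a$ for which the average of $|L_a(z)|$ over the edges $uz$ is at most $1/\gamma$.

Take $b\in\Lambda(f(a))$, and call $u$ *good* if $b\in\Lambda(o(a,u))$. Good vertices meet at least a $\gamma$ fraction of the edges. Each good $u$ has some $\tau(u)$ with $b\in\Lambda(g(a,u,\tau(u)))$.

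We claim that $b=a$. If $b\in U$, then only $u=b$ can be good, and it meets too few edges. If $b$ is a player other than $a$, then $a_2-za_1=b_2-zb_1$ for at most one $z$. So $b$ appears at less than a $\gamma$ fraction of the inputs of any node $g(a,u,\tau)$, and no vertex is good.

It follows that $\pi_e(\tau(u))\in L_a(z)$ for at least a $2\gamma$ fraction of the edges at each good $u$, and hence for at least a $2\gamma^2$ fraction of all edges. By Markov's inequality, $|L_a(z)|>\gamma^{-3}$ for at most a $\gamma^2$ fraction of the edges. Choosing $\sigma(z)$ uniformly from each non-empty $L_a(z)$ satisfies at least a $\gamma^2\cdot\gamma^3$ fraction in expectation. □

*Proof of Theorem 2.* Start from an instance of size $N_0$ whose value is either $1$ or at most $s$, where $s$ is small. Choose a rational $\gamma\in(s^{1/5},2s^{1/5}]$ and build the network. Apply Lemma 4 for problem (a) and Lemma 5 for problem (b), both with $\delta=4\gamma$. The depth is $4$, so the time and the number $n$ of vertices are $(N_0/s)^{O(1)}$.

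A $\delta$-labeling is also a $\gamma$-list labeling. By Lemma 6, value $1$ therefore yields Assumption 1, while value at most $s$ yields (a) or (b) with threshold $\delta\le8s^{1/5}$.

For statement 1, use Lemma 3(i) with $s=(\log N_0)^{-10c}$. Then $\log n=O(\log N_0)$, so $\delta\le(\log n)^{-c}$ for large instances. For statement 2, use Lemma 3(ii) with $t=\lceil(\log n_0)^{2/\epsilon}\rceil$. Then $\log n=O(t^{1+\epsilon/2})$, so $(\log n)^{1-\epsilon}=o(t)$, whereas $\delta=2^{-\Omega(t)}$. For statement 3, take $s=N_0^{-\Theta(1)}$. □

**Remark 1.** *The theorems also rule out finding the partitions, although the conductance of an output may be hard to verify. The proofs of Lemmas 4 and 5 read the labeling off the partition in polynomial time, and a labeling can be checked directly. Our graphs have polynomially large maximum degree, and we make no claim about bounded-degree graphs.*

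## 5 THE ALGORITHM FOR DISJOINT CLUSTERS

We now allow vertices to stay outside the clusters. Like Anonymous (2027), we assume that the ratio between the largest and smallest degree is polynomial in $n$.

**Theorem 3.** *There are a factor $L=O(\log^{3/2}n)$ and a randomized polynomial-time algorithm with the following guarantee. Let $\alpha,\beta\in(0,1]$, and let $G$ be a weighted graph with polynomial degree ratio. Suppose that $G$ has disjoint sets $A_1,\dots,A_k$ with $\phi(G[A_i])\ge\alpha$ and $\phi^{\rm out}(A_i)\le\beta$. Given $G,\alpha,\beta$, the algorithm returns with high probability at least $k$ disjoint sets $S$ with*
$$\phi^{\rm in}(S)\ge\frac{\alpha}{400L},\qquad\phi^{\rm out}(S)\le200L\beta.$$
*If $\beta<\alpha/(10^4L)$, then $\phi^{\rm out}(S)\le2\beta$, and each $A_i$ has a returned set $S$ with $\mathrm{vol}(S\triangle A_i)\le(500L\beta/\alpha)\,\mathrm{vol}(A_i)$.*

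Under Assumption 1, the algorithm covers all but an $n^{-1/6+o(1)}$ fraction of the volume with clusters of inner conductance $\Omega(\log^{-3/2}n)$. By Theorem 2, achieving this with a partition into $k$ clusters is NP-hard.

### 5.1 THE ALGORITHM

We use two subroutines. The first finds a non-empty subset of a given set with minimum outer conductance, using maximum flows (Lang & Rao, 2004). The second is the algorithm of Arora et al. (2009), with degrees as vertex weights. Given $B$ with $|B|\ge2$, it finds a cut $(X,Y)$ of $B$ whose ratio $w(X,Y)/\min\{\mathrm{vol}(X),\mathrm{vol}(Y)\}$ is at most $\kappa\,\phi^{\rm in}(B)$, where $1\le\kappa=O(\sqrt{\log n})$. Set
$$L\triangleq2\kappa\lceil\log_2n\rceil,\qquad\psi\triangleq\max\{100\beta,\ \alpha/(100L)\}.$$

1. *Extracting cores.* Let $R=V$. While $R$ has a subset of outer conductance at most $L\psi$, do the following.
   - Let $B$ be a subset of $R$ with minimum outer conductance.
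   - While $|B|\ge2$ and the second subroutine cuts $B$ with ratio below $\kappa\psi$, take the side with fewer vertices and replace $B$ by a subset of that side with minimum outer conductance.
   - Declare $B$ a *core* and remove it from $R$.
2. *Early exit.* If $\psi=100\beta$, return the cores.
3. *Repairing the boundaries.* For each core $B$, use a minimum cut to find the inclusion-minimal minimizer $S_B\subseteq V$ of
$$F_B(S)\triangleq\partial(S)+\tfrac\psi2\,\mathrm{vol}(S\triangle B).$$
Return the non-empty sets $S_B$ with $\phi^{\rm out}(S_B)\le2\beta$.

The cores play the role of the backbones of Oveis Gharan & Trevisan (2014). Step 3 follows the cut improvement of Andersen & Lang (2008) and the trimming of Saranurak & Wang (2019).

### 5.2 PROOF OF THEOREM 3

Say that $A$ *dominates* $B$ if $\mathrm{vol}(A\cap B)>\frac34\mathrm{vol}(B)$.

**Lemma 7.** *Every core has $\phi^{\rm in}\ge\psi$ and $\phi^{\rm out}\le2L\psi$. Every set $A$ with $\phi^{\rm out}(A)<\psi/10$ dominates a core.*

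*Proof.* Throughout Step 1, no subset of $B$ has smaller outer conductance than $B$. For $X\subseteq B$, expanding $\partial(B\setminus X)\ge\phi^{\rm out}(B)\,\mathrm{vol}(B\setminus X)$ gives
$$w(X,V\setminus B)\le\phi^{\rm out}(B)\,\mathrm{vol}(X)+w(X,B\setminus X).\tag{1}$$
Hence each replacement raises $\phi^{\rm out}(B)$ by at most $2\kappa\psi$. There are at most $\log_2n$ replacements per core, which gives the outer bound. The stopping rule gives the inner bound.

Suppose that $A$ dominates no core. Let $c_B=w(A\cap B,B\setminus A)$, so that $\sum_Bc_B\le\partial(A)$. The inner bound gives $\mathrm{vol}(A\cap B)\le3c_B/\psi$, and then (1) gives $w(A\cap B,V\setminus B)\le(6L+1)c_B$. For the final set $R$, we obtain
$$L\psi\,\mathrm{vol}(A\cap R)\le\partial(A\cap R)\le\partial(A)+\sum_Bw(A\cap B,V\setminus B)\le(6L+2)\,\partial(A).$$
Since $L\ge2$, the two volume bounds add up to $\mathrm{vol}(A)\le10\,\partial(A)/\psi$. □

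**Lemma 8.** *The sets $S_B$ are pairwise disjoint, and each non-empty one has $\phi^{\rm in}(S_B)\ge\psi/4$.*

*Proof.* Let $S=S_B$ and $S'=S_{B'}$ for distinct cores. Cut functions satisfy $\partial(S\setminus S')+\partial(S'\setminus S)\le\partial(S)+\partial(S')$. Each vertex of $S\cap S'$ lies in at most one of $B,B'$, so
$$F_B(S\setminus S')+F_{B'}(S'\setminus S)\le F_B(S)+F_{B'}(S').$$
Thus $S\setminus S'$ also minimizes $F_B$, and minimality gives $S\cap S'=\emptyset$.

Given a cut of $S$, choose a side $X$ with $\mathrm{vol}(X\cap B)\le\mathrm{vol}(B)/2$. The inequality $F_B(S\setminus X)\ge F_B(S)$ and the inner conductance of $B$ give, respectively,
$$w(X,V\setminus S)\le w(X,S\setminus X)+\tfrac\psi2\mathrm{vol}(X\cap B)-\tfrac\psi2\mathrm{vol}(X\setminus B),$$
$$\psi\,\mathrm{vol}(X\cap B)\le w(X,S\setminus X)+w(X,V\setminus S).$$
Adding them yields $\frac\psi2\mathrm{vol}(X)\le2w(X,S\setminus X)$. □

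*Proof of Theorem 3.* By Lemma 7, every $A_i$ dominates a core, and disjoint sets dominate different cores. This proves the theorem when $\psi=100\beta$.

Otherwise $\psi=\alpha/(100L)\le\alpha/200$ and $\beta<\psi/100$. Fix $A=A_i$ and a core $B$ that it dominates. Put $b=\partial(A)\le\psi\,\mathrm{vol}(A)/100$ and $S=S_B$. By Lemma 8, it remains to bound $\phi^{\rm out}(S)$ and $\mathrm{vol}(S\triangle A)$.

We first compare $B$ with $A$. The inner conductance of $B$ gives
$$\mathrm{vol}(B\setminus A)\le b/\psi\le0.01\,\mathrm{vol}(A).$$
Lemma 7 gives $\partial(B)\le\alpha\,\mathrm{vol}(B)/50$. Since $\phi(G[A])\ge\alpha$, one of $A\cap B$ and $A\setminus B$ has $\mathrm{vol}_A$ at most $\mathrm{vol}(B)/50$. It is not the former, because
$$\mathrm{vol}_A(A\cap B)\ge\mathrm{vol}(A\cap B)-\mathrm{vol}(B\setminus A)-\partial(B)\ge0.48\,\mathrm{vol}(B).$$
So $\mathrm{vol}(A\setminus B)\le\mathrm{vol}(B)/50+b\le0.03\,\mathrm{vol}(A)$, and $\mathrm{vol}(A\triangle B)\le0.04\,\mathrm{vol}(A)$.

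Next, $F_B(S)\le F_B(A)$ implies $\mathrm{vol}(S\triangle B)\le0.06\,\mathrm{vol}(A)$, and hence $\mathrm{vol}(S\triangle A)\le0.1\,\mathrm{vol}(A)$. Thus $A\setminus S$ is the smaller side of its cut in $G[A]$, and $\mathrm{vol}(A\setminus S)\le\partial(S)/\alpha+b$. Using $F_B(S)\le F_B(A)$ again and canceling common terms,
$$\partial(S)+\tfrac\psi2\mathrm{vol}\big(S\setminus(A\cup B)\big)\le b+\tfrac\psi2\mathrm{vol}(A\setminus S)+\tfrac\psi2\mathrm{vol}(B\setminus A)\le\tfrac32b+\frac{\partial(S)+b}{400}.$$
Therefore $\partial(S)\le1.6b$, and $\phi^{\rm out}(S)\le1.6\beta/0.9\le2\beta$. The same inequality gives $\mathrm{vol}(S\setminus(A\cup B))\le3.1b/\psi$. Adding the bounds for $B\setminus A$ and $A\setminus S$ gives
$$\mathrm{vol}(S\triangle A)\le5b/\psi\le(500L\beta/\alpha)\,\mathrm{vol}(A).\qquad\square$$

## 6 A CONSEQUENCE FOR HIERARCHICAL CLUSTERING

The Dasgupta cost of a binary tree with leaf set $V$ is $\sum_ew(e)|V_e|$, where $V_e$ is the leaf set of the smallest subtree containing both ends of $e$. Let $\mathsf{OPT}_G$ be the minimum cost. The algorithm BCA of Anonymous (2027) forms the buckets $B_j=\{v:2^{j-1}\le\deg(v)<2^j\}$ and returns a tree in which every $\bigcup_{i\ge j}B_i$ is the leaf set of a subtree.

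Its guarantee $149k/\phi_{\rm in}$ involves a parameter that, by Theorem 1, is NP-hard to estimate within a factor $\Omega(k)$. A small change to the analysis removes this parameter.

**Proposition 1.** *If $\lambda_{k+1}>0$, then BCA has approximation ratio at most $55k/\rho(k+1)\le110k/\lambda_{k+1}$.*

This contains the earlier guarantee. Given a $k$-way partition, one of any $k+1$ disjoint sets holds at most half of the volume of every part, so $\rho(k+1)\ge\phi_{\rm in}$.

*Proof.* Write $n_j=|B_j|$, $Q=\sum_j2^jn_j^2$ and $\rho=\rho(k+1)\le1$. As in Anonymous (2027), the cost of BCA is at most $\sum_{j\le i}2^jn_jn_i$. Cauchy–Schwarz, applied for each value of $i-j$, bounds this by $Q/(1-2^{-1/2})\le3.42Q$.

For an optimal tree, put $c_j=\sum_ew(e)|V_e\cap B_j|$, so that $\mathsf{OPT}_G=\sum_jc_j$. If $n_j<2k$, then $c_j\ge\mathrm{vol}(B_j)\ge2^jn_j^2/(4k)$.

Otherwise, split $V$ into the maximal subtrees that hold at most $n_j/(2k)$ vertices of $B_j$. At most $k$ pieces have outer conductance below $\rho$, so the other pieces hold at least half of $B_j$. The edges between pieces therefore weigh at least $\rho2^jn_j/8$, and each has $|V_e\cap B_j|>n_j/(2k)$. Thus $c_j\ge\rho2^jn_j^2/(16k)$ in both cases, and $\mathsf{OPT}_G\ge\rho Q/(16k)$. □

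## A OMITTED DETAILS FROM SECTION 3

### A.1 THE MULTIGRAPH OF A NETWORK

Both constructions start from a multigraph $H$ whose vertices include the nodes of the network. Its edges are oriented for bookkeeping only. Let $D=\lceil18N^2/\delta\rceil$ and $\omega_v=D^{h-\mathrm{depth}(v)}$.

- A vote node $v$ sends $\omega_v$ parallel edges to each entry of its input list.
- For a choice node $v$, repeat entries until the list has length $2^t$, with $t\ge1$ minimal. Build a complete binary tree of height $t$ with root $v$, whose bottom level consists of these entries and whose other vertices are new. A vertex at distance $j<t$ from the root sends $2^j\omega_v$ parallel edges to each child.

The *gadget* of $v$ consists of $v$ and its new vertices, if any. The number of edges of $H$ is $m\le(N/\delta)^{O(h)}$.

The padded lists have at most $2N$ entries in total, and an entry in the list of $u$ receives at most $N\omega_u$ edges. So the number of edges entering a non-terminal node $v$ is
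$$\mathrm{in}(v)\le2N^2\omega_v/D\le\delta\omega_v/9.\tag{2}$$

**Lemma 9.** *A $1/3$-labeling extends to all vertices of $H$ so that the following holds. For every set $Y$ of non-terminal vertices with label $a$, at least $\mathrm{vol}_H(Y)/5$ edges join $Y$ to vertices with label $a$ outside $Y$.*

*Proof.* In the tree of a choice node, give the root's label to all vertices on one path to an input with that label. Working upward, give every other new vertex the label of its left child. Call an edge *kept* if its ends have the same label. The *surplus* of a vertex is its number of kept outgoing edges minus its number of incoming edges.

A new vertex at distance $j$ from the root $v$ has degree $5\cdot2^{j-1}\omega_v$ and surplus at least $2^{j-1}\omega_v$. A non-terminal node with $d$ outgoing edges keeps at least $d/3$ of them, and by (2) it has at most $d/9$ incoming edges. In both cases the surplus is at least a fifth of the degree. The number of kept edges leaving $Y$ is at least the total surplus of $Y$. □

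### A.2 PROOF OF LEMMA 4

Let $K=13km\lceil1/\delta\rceil$ and $M=8mK^2$. Take $K$ copies of $H$ that share their terminals, and subdivide every edge once. Attach $\deg_H(v)$ pendant leaves to each copy of each non-terminal vertex $v$ of $H$, and $M$ leaves to each terminal. The resulting graph $G$ is simple, and
$$k^3\le n\le k(M+1)+4mK\le K^3.$$

*Statement 1.* Label every copy by Lemma 9. Give a leaf the label of its neighbor, and give a subdivision vertex the label of the tail of its edge. Let $P_a$ be the set of vertices with label $a$. Then $\phi^{\rm out}(P_a)\le mK/M\le1/K\le n^{-1/3}$.

Consider a cut of $P_a$ with $c$ edges. Let $X$ be the side without the terminal, and let $Y$ consist of the vertices of $X$ that come from $H$. Each kept edge leaving $Y$ becomes a path inside $P_a$ that contains a cut edge. By Lemma 9, $\mathrm{vol}_H(Y)\le5c$.

The set $Y$ and its neighbors in $G$ have total volume at most $5\,\mathrm{vol}_H(Y)\le25c$. Every other vertex of $X$ has degree at most $2$ and a neighbor in $P_a\setminus X$, so these vertices have volume at most $2c$. Hence $\phi^{\rm in}(P_a)\ge1/27$.

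*Statement 2.* There are at most $K$ parts, and each is connected. A leaf separated from its neighbor is a part by itself, so every terminal retains at least $M-K$ leaves. With them it forms a star of induced volume at least $M$, which is left by at most $mK<\delta M$ edges within its part. Therefore no part contains two terminals.

Fewer than $K$ parts contain no terminal, and each of them meets at most one copy. So some copy meets only parts that contain a terminal. Label each node of this copy by the terminal in its part. All leaves of this copy lie in the same part as their neighbors.

Take a non-terminal node $v$ of the copy, lying in a part $P$. Let $Y$ be the intersection of its gadget with $P$, and let $X$ consist of $Y$ and its neighbors in $G[P]$. The leaves of $v$ and the star in $P$ give
$$2\deg_H(v)\le\mathrm{vol}_P(X)\le8m\le\mathrm{vol}_P(P\setminus X).$$
Let $e_v$ be the number of edges of $H$ from $Y$ to inputs of $v$ that lie in $P$. At most $e_v+\mathrm{in}(v)$ edges of $G[P]$ leave $X$. Thus $e_v+\mathrm{in}(v)\ge2\delta\deg_H(v)$, and (2) gives $e_v\ge\delta\deg_H(v)>0$.

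For a choice node, this means that some input shares its label. For a vote node, it means that at least a $\delta$ fraction of the inputs do. □

## B OMITTED DETAILS FROM SECTION 4

*Proof of Lemma 5.* Let $\eta=\min\{1/k,\delta/4\}$, and let $M$ be a sufficiently large polynomial in $m$, $k$ and $1/\delta$. In particular, $M\ge9m/(\delta\eta)$.

Form $H^+$ from one copy of $H$ by attaching pendant leaves until every degree $d_v$ is a power of two. A non-terminal vertex $v$ receives fewer than $\deg_H(v)$ leaves. A terminal receives at least $M$ leaves and ends with degree at most $4M$. Let $\Delta\in[M,4M]$ be the maximum degree, and let $q\in[\Delta^2,2\Delta^2]$ be a prime.

*The regular graph.* For $c\in\mathbb F_q$, let $I_c$ be the point–line incidence graph on two copies of $\mathbb F_q^2$ that joins $(x,y)$ to $(x',y')$ when $y+y'=xx'+c$. These graphs are $q$-regular and pairwise edge-disjoint. Two distinct vertices on one side have one common neighbor if their first coordinates differ, and none otherwise. So the Gram matrix of $I_c$ has eigenvalues $q^2$, $q$ and $0$, and its second singular value is $\sqrt q$.

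Replace each vertex $v$ of $H^+$ by a *cloud* $[d_v]\times\mathbb F_q^2$. For each edge $uv$ and each $(i,j)\in[d_u]\times[d_v]$, place $\Delta^2/(d_ud_v)$ of the graphs $I_c$ between block $i$ of the cloud of $u$ and block $j$ of the cloud of $v$. A pair of blocks needs at most $\Delta^2\le q$ graphs in total, so we can use distinct values of $c$. The resulting graph $G$ is simple and $\Delta^2q$-regular, and $n=O(kM^5)$.

We measure cuts and volumes in units of $\Delta^2q^3$. Each edge of $H^+$ then corresponds to weight $1$, and the cloud of $v$ has volume $d_v$. Let a set have densities $p_u,p_v$ in two adjacent clouds. Apply the expander mixing lemma to each $I_c$ and average over the independent indices $i,j$, using the concavity of $\sqrt{p(1-p)}$. The weight $\mu$ of an edge $uv$ that lies inside the set then satisfies
$$|\mu-p_up_v|\le\tfrac1M\sqrt{p_u(1-p_u)\,p_v(1-p_v)}.\tag{3}$$

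*Statement 1.* Label $H$ by Lemma 9, and give each leaf the label of its neighbor. Let $P_a$ be the union of the clouds with label $a$. Then $\phi^{\rm out}(P_a)\le m/M\le n^{-1/6}$, by the choice of $M$.

Let $H_a$ be the subgraph of $H^+$ induced by label $a$. Suppose that $Y\subseteq V(H_a)$ omits the terminal and is left by $c(Y)$ edges of $H_a$. By Lemma 9, its vertices from $H$, together with their leaves, have volume at most $15c(Y)$ in $H^+$. Its other leaves have volume at most $c(Y)$. Hence $\sum_{v\in Y}d_v\le16c(Y)$.

Take a cut of $P_a$. Let $X$ be a side whose density $p_a$ in the terminal's cloud is at most $1/2$, and let $p_v$ denote its other densities. Form a random set $Y$ by including each vertex $v$ of $H_a$ independently with probability $p_v$. By (3) and the AM–GM inequality, each edge $uv$ of $H_a$ contributes at least $\frac12\big(p_u(1-p_v)+p_v(1-p_u)\big)$ to the cut. Thus $w(X,P_a\setminus X)\ge\frac12\mathbb E\,c(Y)$.

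The set $Y$ omits the terminal with probability at least $1/2$, so $\sum_{v\ne a}p_vd_v\le32\,\mathbb E\,c(Y)$. The terminal has at least $d_a/2$ pendant edges, each cut with probability at least $p_a$, so $p_ad_a\le2\,\mathbb E\,c(Y)$. Together these give $\mathrm{vol}(X)\le68\,w(X,P_a\setminus X)$.

*Statement 2.* Say that a part *occupies* $v$ if it has density at least $\eta$ in the cloud of $v$. Every vertex is occupied by some part. No part occupies two terminals: separating its portion in the clouds of one terminal and its leaves would cut weight at most $m<\delta\eta M$, with volume at least $\eta M$ on both sides. So there are exactly $k$ parts, and each terminal $a$ is occupied by exactly one part, which we call $P_a$.

For a node $v$, let $\Lambda(v)$ consist of the labels $a$ for which $P_a$ has density at least $\delta/4$ in the cloud of $v$. If there are none, take a single label of density at least $1/k$. Then $|\Lambda(v)|\le4/\delta$, every part listed at $v$ occupies $v$, and $\Lambda(a)=\{a\}$ for terminals.

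Fix a non-terminal node $v$ and $a\in\Lambda(v)$, and let $p$ now denote the densities of $P_a$. Let $X$ be the portion of $P_a$ in the clouds of the gadget of $v$ and of its leaves. Then $\mathrm{vol}(X)\le6m\le\eta M\le\mathrm{vol}(P_a\setminus X)$. From $\phi^{\rm in}(P_a)\ge\delta$ and (3), we get
$$\delta\sum_yp_y\deg_H(y)\le\sum_{y\to u}p_yp_u+p_v\,\mathrm{in}(v)+\frac mM.$$
Here $y$ ranges over the gadget, and $y\to u$ ranges over its edges to the inputs of $v$.

By (2) and $p_v\ge\eta$, each of the last two terms is at most $\delta p_v\deg_H(v)/9$. Hence
$$\sum_{y\to u}p_yp_u>\frac\delta2\sum_yp_y\deg_H(y)\ge\frac\delta2\sum_{y\to u}p_y.$$
If $v$ is a choice node, some input $u$ therefore has $p_u>\delta/2$, and $a\in\Lambda(u)$. If $v$ is a vote node, the average of $p_u$ over its inputs exceeds $\delta/2$, so at least a $\delta/4$ fraction of them have $p_u\ge\delta/4$. Thus $\Lambda$ is a $(\delta/4)$-list labeling. □
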